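# Lower Bounds at Every Density for Kernel Density Estimation on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that on a $d$-dimensional symmetric space of non-compact type, kernel density estimation has $L_2$-risk at least $(\kappa+o(1))(\log\log n)^d/n$ at every density, even if the kernel is chosen with knowledge of both the sample and the density. The constant $\kappa$ is the volume of an explicit convex body, and it is attained. Other estimators can do better. Every such space carries a convex invariant class of densities on which a non-radial kernel, oriented toward a point at infinity, is exactly unbiased and asymptotically minimax with risk of order $1/n$, while radial kernels lose a power of $n$. Both phenomena come from the analytic continuation of Helgason-Fourier transforms.

## 1. Introduction

Covariance matrices, electrical impedances and latent positions of networks take values in symmetric spaces of non-compact type. Kernel density estimators (KDEs) on compact manifolds were studied by Hendriks (1990) and Pelletier (2005). Following work of Huckemann et al. (2010) on the hyperbolic plane, Asta (2021) defined a KDE on all spaces of non-compact type and bounded its risk by a multiple of $n^{-2\alpha/(2\alpha+d)}$ on Sobolev balls of order $\alpha$. Asta (2024) gives a matching lower bound through Assouad's Lemma. Such an argument locates a hard density in a class. This paper asks which lower bound holds at *every* density, including the easiest one.

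In Euclidean space the answer is the parametric rate $1/n$ (Watson and Leadbetter, 1963). Band-limited densities attain it, and for them a KDE can be unbiased and asymptotically minimax (Davis, 1977; Ibragimov and Khasminskii, 1982; Chacón et al., 2007). In non-compact type the answer is different.

Let $\mathbf X=\mathbf G/\mathbf H$ have dimension $d$ and base point $o$, and write $L_gu(x)=u(g^{-1}x)$. The solvable Iwasawa subgroup $\mathbf S\subset\mathbf G$ fixes a point at infinity and acts simply transitively, so we identify $s\in\mathbf S$ with $so\in\mathbf X$. A *density* always means a probability density in $L_2(\mathbf X)$. For real $K\in L_2(\mathbf X)$ and independent samples $X_1,\dots,X_n$ from a density $f$, put
$$\hat f_K=\frac1n\sum_{i=1}^nL_{X_i}K .$$
We call $\hat f_K$ a KDE when $K$ is *radial*, that is, $\mathbf H$-invariant. The estimator then does not depend on the choice of $\mathbf S$. This covers the estimator of Asta (2021) for every kernel, bandwidth and cutoff. The quantity
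$$\mathcal R_n(f)=\mathbb E_f\inf_{K\text{ radial}}\|\hat f_K-f\|_2^2$$
is a lower bound for the risk of every KDE, however it is tuned to the data.

Let $\rho\in T_o\mathbf X$ be half the sum of the positive roots, and define
$$\kappa_{\mathbf X}=\pi^{-2d}\,\mathrm{vol}\big(\mathrm{conv}(\mathrm{Ad}(\mathbf H)\rho)\big).$$

**Theorem 1.** *Suppose given*

1. *a symmetric space $\mathbf X$ of non-compact type and dimension $d$;*
2. *a density $f$ on $\mathbf X$.*

*Then*
$$\liminf_{n\to\infty}\frac{n\,\mathcal R_n(f)}{(\log\log n)^d}\ge\kappa_{\mathbf X}.$$
*The constant is sharp: there are a positive radial density $p$ and non-random radial kernels $K_n$ such that $\mathbb E_f\|\hat f_{K_n}-f\|_2^2\le(\kappa_{\mathbf X}+o(1))(\log\log n)^d/n$, uniformly over all mixtures $f$ of translates of $p$.*

It is natural to ask whether this bound constrains all estimators. An *invariant class* is a non-empty convex set $\mathcal F$ of densities that contains $\int L_gf\,d\mu(g)$ whenever $f\in\mathcal F$ and $\mu$ is a probability measure on $\mathbf G$. The densities in a Sobolev ball form such a class. Put
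$$\mathcal M_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2,\qquad V(\mathcal F)=\inf\{\|K\|_2^2:\ \mathbb E_f\hat f_K=f\text{ for all }f\in\mathcal F\}.$$
The first infimum is over all estimators. In the second, $K$ need not be radial and $\inf\emptyset=\infty$.

**Theorem 2.** *Suppose given*

1. *a symmetric space $\mathbf X$ of non-compact type;*
2. *an invariant class $\mathcal F$ on $\mathbf X$.*

*Then $n\mathcal M_n(\mathcal F)\to V(\mathcal F)$. If $V(\mathcal F)$ is finite, the infimum defining it is attained.*

**Theorem 3.** *On every symmetric space of non-compact type there exist an invariant class $\mathcal F$, a radial density $f_*\in\mathcal F$ and $\gamma>0$ such that*

1. *$V(\mathcal F)<\infty$;*
2. *$\mathcal R_n(f_*)\ge n^{-1+\gamma}$ for all large $n$.*

Theorem 2 extends the constant of Ibragimov and Khasminskii (1982) beyond band-limited classes. Theorem 3 has no Euclidean counterpart, since in $\mathbb R^d$ an unbiased kernel for a rotation-invariant class can be averaged over rotations.

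The strategy for Theorem 1 is to count the frequencies at which the transform of $f$ exceeds the sampling noise, in the manner of Watson and Leadbetter. A bounded holomorphic function on a tube can decay at most doubly exponentially, which forces this count to grow. That scale of decay is familiar from Tauberian theorems (Ehrenpreis and Mautner, 1955; Ben Natan et al., 1995; Narayanan and Sitaram, 2009). One difficulty is to realize the extremal decay in all directions at once with a *positive* function.

Theorem 2 combines the van Trees inequality with a Hunt-Stein type average over the amenable group $\mathbf S$. The difficulty in Theorem 3 is to recover a density from a kernel of finite norm when no band of frequencies is absent. We use the fact that representations of $\mathbf G$ at different frequencies can become equivalent on $\mathbf S$, which for $\mathbb{SL}_2$ is the normalization of Kunze and Stein (1960). It lets us interpolate between frequencies at which the transform vanishes.

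The three theorems give the following.

**Corollary 1.** *Every symmetric space of non-compact type carries an invariant class $\mathcal F$ such that*

1. *$\mathcal M_n(\mathcal F)\sim V/n$ with $0<V<\infty$, and an unbiased estimator is asymptotically minimax;*
2. *$\mathcal R_n(f)/\mathcal M_n(\mathcal F)\to\infty$ for every $f\in\mathcal F$.*

## 2. Background

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 The van Trees Inequality

Sharp constants call for a finer tool than Assouad's Lemma. The following is the scalar van Trees inequality (Gill and Levit, 1995), applied conditionally on the other coordinates.

**Lemma 1.** *Suppose given*

1. *densities $f_\theta=f_0+\sum_{j=1}^k\theta_ju_j\ge f_0/2$ for $\theta\in[-\delta,\delta]^k$, with $|u_j|\le Cf_0$;*
2. *a number $I$ with $\int u_j^2/f_\theta\le I$ for all $j$ and $\theta$.*

*Let the $\theta_j$ be independent with density $\delta^{-1}\cos^2(\pi\theta_j/2\delta)$. Then every estimator based on $n$ samples satisfies $\mathbb E(\hat\theta_j-\theta_j)^2\ge(nI+\pi^2/\delta^2)^{-1}$.*

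### 2.2 Symmetric Spaces

Standard facts below can be found in Helgason (1984, 2008). The group $\mathbf G$ is connected and semisimple with finite center, and has Iwasawa decomposition $\mathbf{NAH}$ with $\mathbf S=\mathbf{NA}$. The Lie algebra $\mathfrak a\subset T_o\mathbf X$ of $\mathbf A$ has dimension $\ell$ and is identified with its dual. Write $\mathfrak a^+$ for the open positive chamber, $W$ for the Weyl group, $w_0$ for its longest element, and $|x|$ for the distance from $o$ to $x$. Roots $\alpha$ are counted with their multiplicities $m_\alpha$.

The polytope $P=\mathrm{conv}(W\rho)$ is a centrally symmetric convex body in $\mathfrak a$. By Kostant (1973), $\mathrm{Ad}(\mathbf H)P=\mathrm{conv}(\mathrm{Ad}(\mathbf H)\rho)$. Let $\chi_1,\chi_2,\dots$ be the finitely many linear forms that equal $\pi/2$ on a facet of $P$. They are permuted by $W$ and by $-1$. Put
$$\|\lambda\|_*=\max_j\chi_j(\lambda),\qquad\text{so that}\qquad P=\{\|\lambda\|_*\le\pi/2\}.$$

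**Example 1.** For the hyperbolic space $\mathbb H_d$ of curvature $-1$, the body $\mathrm{Ad}(\mathbf H)P$ is a ball of radius $(d-1)/2$. In particular $\kappa_{\mathbb H_2}=1/(4\pi^3)$.

**Example 2.** For $\mathbb{SL}_3/\mathbb{SO}_3$ with the trace form, $\rho=\mathrm{diag}(1,0,-1)$. The body consists of the traceless symmetric matrices of operator norm at most $1$.

The volume of $\mathbf X$ is a left Haar measure on $\mathbf S$. Put $u*K=\int_{\mathbf S}u(s)L_sK\,ds$. Then
$$\mathbb E_f\hat f_K=f*K,\qquad \mathbb E_f\|\hat f_K-f\|_2^2\le\|f*K-f\|_2^2+\|K\|_2^2/n. \tag{1}$$
Radial integrable functions form a commutative Banach algebra under $*$. It contains
$$r(x)=e^{-R|x|},\qquad R=2|\rho|+1 .$$

If $t\in\mathbf S$ has density $\phi$, let $\phi^s$ be the density of $ts$, so that $\phi*f=\int f(s)\phi^s\,ds$. Being solvable, $\mathbf S$ is amenable. Reiter's condition (Paterson, 1988), composed with inversion, gives compactly supported densities $\phi_j$ with
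$$\|\phi_j^s-\phi_j\|_1\to0\quad\text{for every }s\in\mathbf S. \tag{2}$$

### 2.3 Helgason-Fourier Analysis

Let $\mathbf B$ be the Furstenberg boundary with its $\mathbf H$-invariant probability measure. Let $A(x,b)\in\mathfrak a$ be the horocyclic distance, which is Lipschitz in $x$. For $\lambda\in\mathfrak a_{\mathbb C}$ define
$$e_\lambda(x)=e^{\langle\rho-i\lambda,A(x,\cdot)\rangle}\in L_2(\mathbf B),\qquad\varphi_\lambda(x)=\int_{\mathbf B}e_\lambda(x).$$
For real $\lambda$, the principal series representation $\pi_\lambda$ on $L_2(\mathbf B)$ is unitary and $e_\lambda(go)=\pi_\lambda(g)1$. The Helgason-Fourier transform is
$$\mathcal H[u](\lambda)=\int u(x)e_\lambda(x)\,dx=\pi_\lambda(u)1,\qquad\text{where }\pi_\lambda(u)=\int_{\mathbf S}u(s)\pi_\lambda(s)\,ds .$$
It satisfies $\mathcal H[L_gu](\lambda)=\pi_\lambda(g)\mathcal H[u](\lambda)$. For radial $u$ it equals $\tilde u(\lambda)1$ for a $W$-invariant scalar function $\tilde u$, and $u$ is real if $\tilde u$ is real and even on $\mathfrak a$. We need six facts.

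**(F1) Plancherel.** The map $\mathcal H$ extends to a unitary from $L_2(\mathbf X)$ onto $L_2(\mathfrak a^+,\nu;L_2(\mathbf B))$. The density $\nu'$ of $\nu$ is a multiple of $|\mathbf c(\lambda)|^{-2}$, where $\mathbf c$ is Harish-Chandra's function. If $u$ is radial and $\tilde u\in L_1(\nu)$, then $u$ is continuous and $\|u\|_\infty\le\int|\tilde u|\,d\nu$.

**(F2) Growth of $\nu$.** The Gindikin-Karpelevich and Stirling formulas give $\nu'(\lambda)\le C(1+|\lambda|)^{d-\ell}$ and
$$T^{\ell-d}\nu'(T\lambda)\to c\prod_{\alpha>0}\langle\alpha,\lambda\rangle^{m_\alpha}\qquad(T\to\infty),$$
locally uniformly on $\mathfrak a^+$. The product is the Jacobian of polar coordinates on $T_o\mathbf X$. Hence $\nu(T\Omega)\sim c'T^d\,\mathrm{vol}(\mathrm{Ad}(\mathbf H)\Omega)$ for $W$-invariant convex bodies $\Omega$. The heat kernel asymptotics $\int e^{-t|\lambda|^2}d\nu\sim(4\pi t)^{-d/2}$ as $t\to0$ identify $c'=(2\pi)^{-d}$. In particular,
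$$\nu\{\|\lambda\|_*\le T\}\sim\kappa_{\mathbf X}T^d. \tag{3}$$

**(F3) Spherical functions.** We have $|\varphi_\lambda|\le1$ for $\lambda\in\mathfrak a+iP$ (Helgason and Johnson, 1969), and $0<\varphi_0(x)\le Ce^{-c|x|}$. For almost every $x$, the function $\lambda\mapsto\varphi_\lambda(x)$ is the Fourier transform of an integrable function on $\mathfrak a$ (Flensted-Jensen and Ragozin, 1973). It therefore tends to $0$ as $\lambda\to\infty$ in $\mathfrak a$.

**(F4) Integrable inverses.** Let $\mathcal Z$ be the Fréchet space of $W$-invariant holomorphic functions on the interior of $\mathfrak a+iP$ whose derivatives of all orders extend continuously to the closed tube and decrease rapidly there. Each $F\in\mathcal Z$ equals $\tilde u$ for a bounded radial $u\in L_1(\mathbf X)$, and $F\mapsto u$ is continuous into $L_1(\mathbf X)$ (Trombi and Varadarajan, 1971; Anker, 1991).

**(F5) Finite propagation speed.** If $m(t)=\int_{-a}^a\check m(s)\cos(st)\,ds$ with $\check m$ integrable, then the radial kernel with transform $m(|\lambda|)$ is supported in $\{|x|\le a\}$ (see Cheeger et al., 1982).

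**(F6) The non-compact picture.** Let $b_*\in\mathbf B$ be the point represented by $w_0$, and put $\Xi(y)=A(y^{-1}o,b_*)$ for $y\in\mathbf N$. There is a unitary $L_2(\mathbf B)\to L_2(\mathbf N)$, depending on $\lambda\in\mathfrak a$, that sends $1$ to $\psi_\lambda=e^{\langle\rho-i\lambda,\Xi\rangle}$. Under it, for $y_0\in\mathbf N$ and $a\in\mathbf A$,
$$\pi_\lambda(y_0)w(y)=w(y_0^{-1}y),\qquad\pi_\lambda(a)w(y)=e^{-\langle\rho+iw_0\lambda,\log a\rangle}w(a^{-1}ya). \tag{4}$$
Moreover $\int_{\mathbf N}e^{\langle\rho+\eta,\Xi\rangle}<\infty$ for $\eta\in\mathfrak a^+$, this being the integral that defines $\mathbf c$.

**Example 3.** For $\mathbb H_2$ we have $\mathbf N=\mathbb R$ and $\psi_\lambda(y)=(1+y^2)^{-1/2+i\lambda}$. The dilation by $a>0$ acts by $w\mapsto a^{-1/2+i\lambda}w(\cdot/a)$.

## 3. Main Proofs

### 3.1 Counting Frequencies

Put $T_n=\log\log n$. For a density $f$ define
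$$\Phi_f(\lambda)=\|\mathcal H[f](\lambda)\|^2=\mathbb E_f\,\varphi_\lambda(X_2^{-1}X_1),\qquad E_n(f)=\{\lambda\in\mathfrak a^+:\Phi_f(\lambda)\ge n^{-1/2}\}.$$
By (F3), the expectation extends $\Phi_f$ holomorphically to the interior of $\mathfrak a+iP$, with $|\Phi_f|\le1$ and $\Phi_f(0)>0$.

**Lemma 2.** *For each density $f$ and $\delta\in(0,1)$ there is a $C$ such that $n\mathcal R_n(f)\ge(1-\delta)\nu(E_n(f))-C$ for all large $n$.*

*Proof.* Fix $\lambda\in E_n(f)$. Put $u=\mathcal H[f](\lambda)$ and $\xi=n^{-1}\sum_i(e_\lambda(X_i)-u)$, and let $\xi^\perp$ be the component of $\xi$ orthogonal to $u$. For radial $K$ we have $\mathcal H[\hat f_K](\lambda)=\tilde K(\lambda)(u+\xi)$. Let $\Delta(\lambda)$ be the squared distance from $u$ to $\mathbb C(u+\xi)$. Then (F1) gives
$$\mathcal R_n(f)\ge\int_{E_n(f)}\mathbb E\Delta(\lambda)\,d\nu .$$
On the event $\|\xi\|\le\eta\|u\|$, where $0<\eta<1$,
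$$\Delta(\lambda)=\frac{\|u\|^2\|\xi^\perp\|^2}{\|u+\xi\|^2}\ge\frac{\|\xi^\perp\|^2}{(1+\eta)^2}.$$

The second moment operator of the unit vector $e_\lambda(X_1)$ has Hilbert-Schmidt norm
$$\epsilon(\lambda)=\big(\mathbb E|\varphi_\lambda(X_2^{-1}X_1)|^2\big)^{1/2}.$$
This tends to $0$ as $\lambda\to\infty$, by (F3) and dominated convergence. It also bounds the operator norm, so
$$n\,\mathbb E\|\xi^\perp\|^2=1-\mathbb E|\langle e_\lambda(X_1),u/\|u\|\rangle|^2\ge1-\epsilon(\lambda).$$

The summands in $\xi$ are independent, centered and of norm at most $2$, so $\mathbb E\|\xi\|^4\le48/n^2$. The event $\|\xi\|>\eta\|u\|$ thus contributes at most $48/(n^2\eta^2\|u\|^2)$ to $\mathbb E\|\xi^\perp\|^2$. Therefore
$$n\,\mathbb E\Delta(\lambda)\ge(1+\eta)^{-2}\big(1-\epsilon(\lambda)-48\eta^{-2}n^{-1/2}\big).$$
For small fixed $\eta$ and large $n$, this is at least $1-\delta$ outside a fixed bounded set of $\lambda$. ∎

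**Lemma 3.** *Let $F$ be holomorphic on $|\mathrm{Im}\,z|<\pi/2$, with $|F|\le1$ and $F(0)\ne0$. For $M,T>0$, the set $E=\{t\in[0,T]:|F(t)|\le e^{-M}\}$ has length*
$$|E|\le\frac{\pi^2e^T}{4M}\log\frac1{|F(0)|}.$$

*Proof.* Consider the Green potential $U(z)=\int_E\log|\coth((z-t)/2)|\,dt$. It is continuous on the closed strip and harmonic off $E$. The identity
$$\Big|\coth\frac{x+iy}2\Big|^2=\frac{\cosh x+\cos y}{\cosh x-\cos y}$$
shows that $U$ vanishes on the boundary and at infinity, and that
$$0\le U\le\int_{\mathbb R}\log\coth(|t|/2)\,dt=\pi^2/2 .$$
So $\log|F|+2MU/\pi^2$ is non-positive on $E$, and by the maximum principle it is non-positive on the whole strip. Evaluate at $0$ and use $\log\coth(t/2)\ge2e^{-t}$, which gives $U(0)\ge2e^{-T}|E|$. ∎

### 3.2 The Easiest Densities

The prescribed zeros in the next lemma are needed only for Theorem 3.

**Lemma 4.** *Let $\Lambda\subset(0,\infty)$ be a set, possibly empty, whose counting function grows at most polynomially. There are a radial density $p$ and constants $c,C,t_0>0$ such that*

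1. *$p\ge cr$;*
2. *$|\tilde p(\lambda)|\le C\exp(-ce^{\|\lambda\|_*})$ for $\lambda\in\mathfrak a$;*
3. *$\tilde p(\lambda)=0$ whenever $\lambda\in\mathfrak a$ and $|\lambda|\in\Lambda\cap[t_0,\infty)$.*

*Proof.* Let $h$ be the heat kernel at time $1$, so that $\tilde h=e^{-\langle\lambda,\lambda\rangle-|\rho|^2}\in\mathcal Z$. The triangle inequality gives
$$h*r\ge c_1r,\qquad c_1=\textstyle\int hr>0. \tag{5}$$
We first find a real radial $u$ with properties 2 and 3 and with $\|u-h\|_1<c_1$.

With $b=\pi/(8|\rho|)$, put
$$B(t)=\prod_{\tau\in\Lambda,\ \tau\ge t_0}\tanh(b(\tau-t))\tanh(b(\tau+t)).$$
On $|\mathrm{Im}\,t|\le2|\rho|$ this product is even, holomorphic and bounded by $1$. It tends to $1$ locally uniformly as $t_0\to\infty$. Since $|\mathrm{Im}\sqrt{\langle\lambda,\lambda\rangle}|\le|\mathrm{Im}\,\lambda|$, the function
$$G(\lambda)=B\big(\sqrt{\langle\lambda,\lambda\rangle}\big)\exp\Big(-\delta\sum_j\cosh\frac{\chi_j(\lambda)}2\Big)$$
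is holomorphic and bounded by $1$ on the interior of $\mathfrak a+2iP$. It tends to $1$ locally uniformly as $t_0\to\infty$ and $\delta\downarrow0$. By Cauchy's estimates, $\tilde hG\to\tilde h$ in $\mathcal Z$. Using (F4), fix $t_0$ and $\delta>0$ so that the inverse transform of $\tilde hG$ is within $c_1/2$ of $h$ in $L_1$.

On $\mathfrak a+\frac32iP$ we have $|\mathrm{Im}\,\chi_j/2|\le3\pi/8$. Cauchy's estimates then show that every derivative of $\tilde hG$ is $O(\exp(-ce^{\|\mathrm{Re}\,\lambda\|_*/2}))$ on $\mathfrak a+iP$. On this smaller tube $\mathrm{Re}\cosh\chi_j\ge0$. So for $0<\delta'\le1$, each derivative of order $k\ge0$ of
$$\exp\Big(-\delta'\sum_j\cosh\chi_j\Big)-1$$
is $O(\delta'e^{C_k|\lambda|})$ there. It follows that
$$F=\tilde hG\exp\Big(-\delta'\sum_j\cosh\chi_j\Big)$$
lies in $\mathcal Z$ and tends to $\tilde hG$ in $\mathcal Z$ as $\delta'\downarrow0$. It is real and even on $\mathfrak a$. For small $\delta'$, its inverse transform is the required $u$.

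We now make $u$ positive. Put $w=|u-h|/c_1$, so that $\|w\|_1<1$, and
$$q=r+w*r+w*w*r+\cdots\in L_1(\mathbf X).$$
Then $q=r+w*q$. Commutativity and (5) give $h*q\ge c_1q$. Hence
$$u*q\ge h*q-c_1\,w*q\ge c_1(q-w*q)=c_1r .$$
The function $u*q$ is bounded and integrable, and its transform is $F\tilde q$ with $\tilde q$ bounded. Normalizing it gives $p$. ∎

*Proof of Theorem 1.* For $\|\theta\|_*=1$, apply Lemma 3 to $F(z)=\Phi_f(z\theta)$ with $T=T_n$ and $M=\frac12\log n$. The set of $t\in[0,T_n]$ with $\Phi_f(t\theta)\le n^{-1/2}$ has length at most $\frac{\pi^2}2\log(1/\Phi_f(0))$, uniformly in $\theta$ and $n$. Integrating over $\theta$ and using (F2),
$$\nu(E_n(f))\ge\nu\{\|\lambda\|_*\le T_n\}-O(T_n^{d-1})=(\kappa_{\mathbf X}+o(1))T_n^d .$$
Lemma 2 now gives the lower bound.

For sharpness, take $p$ and $c$ from Lemma 4. Let $\tilde K_n$ be the indicator function of $\{\|\lambda\|_*\le T_n-\log c\}$. By (3), $\|K_n\|_2^2\sim\kappa_{\mathbf X}T_n^d$. If $f$ is a mixture of translates of $p$, then $\Phi_f\le|\tilde p|^2$ on $\mathfrak a$. Also $\exp(-ce^{\|\lambda\|_*})\le1/n$ wherever $\tilde K_n=0$. Thus
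$$\|f*K_n-f\|_2^2\le\frac Cn\int\exp(-ce^{\|\lambda\|_*})\,d\nu=O(1/n),$$
and (1) finishes the proof. ∎

### 3.3 The Minimax Constant

In this subsection functions are real, $\mathcal F$ is an invariant class, and $v=\liminf_nn\mathcal M_n(\mathcal F)$. The two lemmas assume $v<\infty$.

**Lemma 5.** *Let $f_0$ be a convex combination, with positive weights, of $f_1,\dots,f_m\in\mathcal F$. There is a bounded measurable map $Q:\mathbf X\to\mathrm{span}(f_1,\dots,f_m)$ such that*
$$\int f_i(y)Q(y)\,dy=f_i\quad(1\le i\le m),\qquad\int f_0(y)\|Q(y)\|_2^2\,dy\le v+\|f_0\|_2^2 .$$

*Proof.* Every element of the span is bounded by a multiple of $f_0$. Give the span the inner product $\int uu'/f_0$. Then $u_0=f_0$ is a unit vector, and its orthogonal complement consists of the elements with integral zero. Choose an orthonormal basis $u_1,\dots,u_k$ of this complement that is also orthogonal in $L_2(\mathbf X)$. Put
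$$Q(y)=\sum_{j=0}^k\frac{u_j(y)}{f_0(y)}u_j,$$
with $Q(y)=0$ where $f_0(y)=0$. The first assertion follows, and $\int f_0\|Q\|_2^2=\sum_{j=0}^k\|u_j\|_2^2$.

For small $\delta$ and $\theta\in[-\delta,\delta]^k$, the density $f_\theta=f_0+\sum_{j\ge1}\theta_ju_j$ is a convex combination of the $f_i$, and so lies in $\mathcal F$. Lemma 1 applies with $I=1+O(\delta)$. Projecting an estimator onto $f_0+\mathrm{span}(u_1,\dots,u_k)$ does not increase its loss, which becomes $\sum_j(\hat\theta_j-\theta_j)^2\|u_j\|_2^2$. Letting $n\to\infty$ and then $\delta\to0$ gives $v\ge\sum_{j\ge1}\|u_j\|_2^2$. ∎

**Lemma 6.** *Let $f_1,\dots,f_m\in\mathcal F$ and $w_1,\dots,w_m\in L_2(\mathbf X)$, and put $w=\sum_i\int f_i(s)L_s^{-1}w_i\,ds$. Then*
$$\Big|\sum_i\langle f_i,w_i\rangle\Big|\le\sqrt v\,\|w\|_2 .$$

*Proof.* Put $\bar f=m^{-1}\sum_if_i$. By (2) and dominated convergence, $\|\phi_j*\bar f-\phi_j\|_1\to0$. Since $\phi_j^s*\bar f=\phi_j*L_s\bar f$, (2) also gives
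$$\limsup_j\|\phi_j*\bar f\|_2\le\big\|k^{-1}(L_{s_1}\bar f+\dots+L_{s_k}\bar f)\big\|_2$$
for any $s_1,\dots,s_k$. Far apart translates are nearly orthogonal, so $\|\phi_j*\bar f\|_2\to0$.

Given $\epsilon\in(0,1)$, we can therefore choose $\phi=\phi_j$ so that $f_0=\phi*\bar f$ satisfies
$$\|f_0\|_2^2\le\epsilon,\qquad\int f_i(s)\|\phi^s-f_0\|_1\,ds\le\epsilon\quad(1\le i\le m). \tag{6}$$
Note that $\phi*f_i\le mf_0$.

Partition the support of $\phi$ into finitely many Borel sets $U$, with points $t_U$, so that $\|L_tw_i-L_{t_U}w_i\|_2\le\epsilon$ for all $i$ and $t\in U$. After normalization, the non-zero functions $(\phi1_U)*f_i$ lie in $\mathcal F$, and $f_0$ is a convex combination of them with positive weights. Lemma 5 gives $Q$ with $\int f_0\|Q\|_2^2\le v+\epsilon$ and
$$\int_U\phi(t)L_tf_i\,dt=\int_U\int\phi(t)f_i(s)Q(ts)\,ds\,dt .$$

Pair this with $L_{t_U}w_i$, sum over $U$, and replace $t_U$ by $t$. The error is at most $\epsilon\|f_i\|_2$ on the left and $\epsilon\sqrt{m(v+\epsilon)}$ on the right. Substituting $y=ts$ gives
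$$\langle f_i,w_i\rangle=\iint f_i(s)\phi^s(y)\,\langle L_y^{-1}Q(y),L_s^{-1}w_i\rangle\,dy\,ds+O(\epsilon).$$

Now replace $\phi^s$ by $f_0$. By Cauchy-Schwarz and (6), the error is at most
$$\|w_i\|_2\,\sqrt\epsilon\,\Big(\int(\phi*f_i+f_0)\|Q\|_2^2\Big)^{1/2}\le\|w_i\|_2\sqrt{\epsilon(m+1)(v+\epsilon)} .$$
Summing over $i$,
$$\sum_i\langle f_i,w_i\rangle=\langle K_\epsilon,w\rangle+O(\sqrt\epsilon),\qquad K_\epsilon=\int f_0(y)L_y^{-1}Q(y)\,dy .$$
Jensen's inequality gives $\|K_\epsilon\|_2^2\le v+\epsilon$. Let $\epsilon\to0$. ∎

*Proof of Theorem 2.* By (1), $n\mathcal M_n(\mathcal F)\le V(\mathcal F)$ for all $n$. So it suffices to find an unbiased $K$ with $\|K\|_2^2\le v$ when $v<\infty$.

The vectors $w$ in Lemma 6 form a linear subspace of $L_2(\mathbf X)$. By that lemma, $w\mapsto\sum_i\langle f_i,w_i\rangle$ is a well-defined linear functional on it, of norm at most $\sqrt v$. It is represented by some $K$ with $\|K\|_2^2\le v$. Taking $m=1$ gives $\langle f*K,w_1\rangle=\langle f,w_1\rangle$ for all $f\in\mathcal F$ and all $w_1$. Hence $f*K=f$. ∎

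### 3.4 Unbiased Kernels

Let $\beta$ be the highest root of an irreducible component of the root system, so that $w_0\beta=-\beta$. A non-zero vector $Z$ in the root space of $\beta$ is central in the Lie algebra of $\mathbf N$. Define a self-adjoint operator $D$ on $L_2(\mathbf N)$ by
$$e^{isD}w(y)=w(\exp(-sZ)y).$$
It is injective, because no non-zero $L_2$-function is invariant under a closed non-compact subgroup.

In the picture (F6), $D$ commutes with $\pi_\lambda(\mathbf N)$, and $\pi_\lambda(a)D\pi_\lambda(a)^{-1}=e^{\langle\beta,\log a\rangle}D$. By (4), $\pi_{\lambda+t\beta}(a)=e^{it\langle\beta,\log a\rangle}\pi_\lambda(a)$. Therefore
$$\pi_\lambda(s)|D|^{it}=|D|^{it}\pi_{\lambda+t\beta}(s)\qquad(s\in\mathbf S,\ t\in\mathbb R). \tag{7}$$

**Lemma 7.** *There are $\epsilon,C>0$ such that, for every $\lambda\in\mathfrak a$, the function*
$$v_\lambda(z)=|D|^{iz}\psi_{\lambda+z\beta}$$
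*is holomorphic from $\{|z|<\epsilon\}$ to $L_2(\mathbf N)$ and satisfies $\|v_\lambda(z)\|\le C(1+|\lambda|)$.*

*Proof.* Let $\zeta\in\mathfrak a_{\mathbb C}$ and $\eta=\mathrm{Im}\,\zeta$, so that $|\psi_\zeta|=\psi_{i\eta}$. By (F6), the convex function $\eta\mapsto\|\psi_{i\eta}\|^2$ is finite near $0$. Choose $\eta_0>0$ so that it is bounded on $|\eta|\le2\eta_0$, and assume from now on that $|\eta|<\eta_0$. The map $\zeta\mapsto\psi_\zeta$ is pointwise holomorphic and bounded in norm, so it is holomorphic into $L_2(\mathbf N)$. Let $\sigma_\zeta$ be the spectral measure of $D$ at $\psi_\zeta$. We bound it near infinity and near zero.

Since $A(\cdot,b_*)$ is Lipschitz, $s\mapsto\Xi(\exp(-sZ)y)$ is Lipschitz uniformly in $y$. Hence $\|e^{isD}\psi_\zeta-\psi_\zeta\|\le C(1+|\zeta|)|s|$, and so
$$\int x^2\,d\sigma_\zeta(x)\le C(1+|\zeta|)^2. \tag{8}$$

Next, $\psi_{i\eta}=(\psi_0\psi_{2i\eta})^{1/2}$. Cauchy-Schwarz gives
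$$|\langle e^{isD}\psi_\zeta,\psi_\zeta\rangle|\le\langle e^{isD}\psi_0,\psi_0\rangle^{1/2}\|\psi_{2i\eta}\|\le C\varphi_0(\exp(sZ)o)^{1/2}.$$
We have $|go|\ge c\log\|\mathrm{Ad}\,g\|$, and $\mathrm{Ad}\exp(sZ)$ is a non-constant polynomial in $s$. By (F3), the right side is at most $C(1+|s|)^{-4\epsilon}$ for some $\epsilon\in(0,1/4)$. Shrink $\epsilon$ so that also $\epsilon|\beta|<\eta_0$. Integrating against a Fejér kernel gives, for $0<t\le1$,
$$\sigma_\zeta([-t,t])\le Ct\int_{-1/t}^{1/t}(1+|s|)^{-4\epsilon}ds\le Ct^{4\epsilon}.$$
Consequently
$$\int_{|x|\le1}|x|^{-2\epsilon}\,d\sigma_\zeta(x)\le C. \tag{9}$$

For $|z|<\epsilon$, (8) and (9) show that $v_\lambda(z)$ is defined and obeys the stated bound. Its pairing with a vector whose spectral measure has compact support in $\mathbb R\setminus\{0\}$ is holomorphic. Such vectors are dense, so the bounded function $v_\lambda$ is holomorphic. ∎

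For $\Lambda\subset(0,\infty)$, let $\mathcal F_\Lambda$ be the set of densities $f$ with $\mathcal H[f](\lambda)=0$ for all $\lambda\in\mathfrak a$ such that $|\lambda|\in\Lambda$. If non-empty, it is an invariant class.

**Lemma 8.** *There is a $J>0$, depending only on $\mathbf X$, with the following property. If $\Lambda$ meets $(t,t+1/(J\log t)]$ for all large $t$ and $\mathcal F_\Lambda\ne\emptyset$, then $V(\mathcal F_\Lambda)<\infty$.*

*Proof.* For $\lambda\in\mathfrak a^+$ let
$$\mathcal N_\lambda=\bigcap_{f\in\mathcal F_\Lambda}\ker\pi_\lambda(f)\subset L_2(\mathbf B),$$
and let $k(\lambda)$ be the orthogonal projection of $1$ onto $\mathcal N_\lambda^\perp$. Then $\|k(\lambda)\|\le1$ and
$$\pi_\lambda(f)k(\lambda)=\pi_\lambda(f)1=\mathcal H[f](\lambda)\qquad(f\in\mathcal F_\Lambda). \tag{10}$$
The function $k$ is measurable. Indeed, for an $L_1$-dense sequence $f_1,f_2,\dots$ in $\mathcal F_\Lambda$, the projection onto $\mathcal N_\lambda$ is the strong limit of the powers of $I-\sum_j2^{-j}\pi_\lambda(f_j)^*\pi_\lambda(f_j)$.

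We estimate $\|k(\lambda)\|$ for large $|\lambda|$, working in the picture (F6). Among the highest roots of the components, choose $\beta$ to maximize $\langle\beta,\lambda\rangle$. Since $\lambda\in\mathfrak a^+$ and the roots span $\mathfrak a$,
$$\langle\beta,\lambda\rangle=\max_\alpha|\langle\alpha,\lambda\rangle|\ge c_0|\lambda|.$$
Take one $\epsilon$ in Lemma 7 for all the highest roots. The convex function $t\mapsto|\lambda+t\beta|$ has derivative at least $c_0$ for $t\ge0$. So there are $m\ge(c_0\epsilon J/e)\log|\lambda|-1$ distinct points $t\in(0,\epsilon/e]$ with $|\lambda+t\beta|\in\Lambda$. At each of them, (7) gives
$$\pi_\lambda(f)v_\lambda(t)=|D|^{it}\pi_{\lambda+t\beta}(f)\psi_{\lambda+t\beta}=0\qquad(f\in\mathcal F_\Lambda).$$
Thus $v_\lambda(t)\in\mathcal N_\lambda$.

For a unit vector $w\perp\mathcal N_\lambda$, the holomorphic function $\langle v_\lambda(z),w\rangle$ therefore has $m$ zeros of modulus at most $\epsilon/e$. Jensen's formula and Lemma 7 give
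$$|\langle\psi_\lambda,w\rangle|\le C(1+|\lambda|)e^{-m}.$$
With $J=(d+1)e/(c_0\epsilon)$ we obtain $\|k(\lambda)\|\le C(1+|\lambda|)^{-d}$.

By (F2), $k$ is square integrable, so by (F1) it equals $\mathcal H[K]$ for some $K\in L_2(\mathbf X)$. Since $\mathcal H[f*K](\lambda)=\pi_\lambda(f)\mathcal H[K](\lambda)$, (10) says that $f*K=f$ for all $f\in\mathcal F_\Lambda$. The real part of $K$ has the same property. ∎

*Proof of Theorem 3.* With $J$ from Lemma 8, put
$$\omega(t)=2Jt\log(4R^2+t^2),\qquad\Lambda_0=\{t>0:\cos\omega(t)=0\}.$$
Apply Lemma 4 to $\Lambda_0$ to get $p$ and $t_0$. Let $\Lambda=\Lambda_0\cap[t_0,\infty)$ and $\mathcal F=\mathcal F_\Lambda$. Then $p\in\mathcal F$. Since $\omega'(t)\ge\pi J\log t$ for $t\ge1$, Lemma 8 gives $V(\mathcal F)<\infty$.

To construct $f_*$, put
$$m(t)=(4R^2+t^2)^{-M}\cos\omega(t),\qquad M=2JR+d+2 .$$
For $t=x+iy$ with $|y|\le R$, we have $\mathrm{Re}(4R^2+t^2)\ge3R^2+x^2$ and $|x\arg(4R^2+t^2)|\le2R$. So
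$$|\mathrm{Im}\,\omega(t)|\le2JR\log|4R^2+t^2|+4JR .$$
Hence $m$ is even and holomorphic on this strip, with $|m(t)|\le C(1+|t|)^{-2d-4}$. Write $m(t)=\int\check m(s)\cos(st)\,ds$ with $\check m$ even. Shifting contours gives $|\check m^{(j)}(s)|\le Ce^{-R|s|}$ for $j\le d+1$.

Let $u$ be the real radial function with $\tilde u(\lambda)=m(|\lambda|)$. It is bounded by (F1). We claim that $|u|\le Cr$, by the argument of Cheeger et al. (1982). For a point $x\in\mathbf X$ with $|x|\ge2$, use a smooth even cutoff to split $\check m$ into a part supported in $|s|\le|x|-1/2$ and a part supported in $|s|\ge|x|-1$. By (F5), the first part contributes nothing at $x$. Integration by parts bounds the transform of the second by $Ce^{-R|x|}(1+|\lambda|)^{-d-1}$. The claim follows from (F1) and (F2).

Choose $\eta>0$ with $\eta|u|\le p/2$, and normalize $p+\eta u$ to a density $f_*$. It lies in $\mathcal F$. Since $\tilde p$ decays faster than every power, for large $T$ we have
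$$\Phi_{f_*}(\lambda)\ge cT^{-4M}\quad\text{whenever } T\le|\lambda|\le2T\text{ and }|\cos\omega(|\lambda|)|\ge\tfrac12 .$$
These radii fill a fixed proportion of $[T,2T]$, because $\omega'\asymp\log T$ there. By (F2), the corresponding set of $\lambda$ has $\nu$-measure at least $cT^d$. Taking $T$ to be a small multiple of $n^{1/(8M)}$ gives
$$\nu(E_n(f_*))\ge cn^{d/(8M)} .$$
By Lemma 2, the second assertion holds for any $0<\gamma<d/(8M)$. ∎
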